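# A Short Proof of Density for the Profile Expected Improvement Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile expected improvement algorithm chooses where to evaluate a function in order to learn its maximum over one group of variables as a function of the others. Ginsbourger et al. proved that the chosen points are dense in a compact domain when evaluations are exact, the covariance kernel is fixed, continuous, and has the no-empty-ball property, and the function belongs to the associated reproducing kernel Hilbert space. We give a short, self-contained proof of this theorem, valid both for centered simple kriging and for ordinary kriging. The criterion is at most a constant times the kernel distance to any previous point. An unexplored ball would therefore force all the evaluation points to stay apart, which compactness forbids. Under the same assumptions, the argument also covers the uncapped criterion and maximization up to a constant factor.

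**Key words.** Gaussian process regression, expected improvement, profile optimum, no-empty-ball property, consistency

**AMS subject classifications.** 62L05, 62K20, 46E22, 90C56

## 1. Introduction.

The output of a costly simulator often depends on two kinds of inputs, such as a design $\alpha\in A$ and an operating condition $v\in V$. Writing this output as a function $f$ on $\mathcal X=A\times V$, a worst-case study calls for the *profile optimum*

$$f^\star(\alpha)=\max_{v\in V}f(\alpha,v).\tag{1.1}$$

To learn $f^\star$ from few evaluations, Ginsbourger, Baccou, Chevalier, Perales, Garland, and Monerie [6] introduced the *profile expected improvement* (PEI), a version of the expected improvement (EI) [7] whose target depends on $\alpha$. Their main theorem [6, Theorem 3.2] states that maximizing PEI at each step produces a dense sequence. It assumes a compact domain, a fixed continuous kernel with the no-empty-ball (NEB) property, and exact evaluations of a function in the reproducing kernel Hilbert space (RKHS) of the kernel.

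Their proof adapts the one given for EI by Vazquez and Bect [10]. It follows the kriging mean, the kriging variance, the best observation, and the target along nested subsequences. Our aim is to show that none of these limits has to be studied. One inequality, valid at every step and derived from the fact that a projection does not increase distances, replaces them all.

Section 2 recalls the model and the criterion. Section 3 reviews earlier arguments and gives the proof. Section 4, on which the proof does not depend, presents an extension and an example showing that continuity of the kernel cannot be omitted. Section 5 concludes.

## 2. Kriging and the profile expected improvement.

### 2.1. Kriging with a fixed covariance.

Throughout, $\mathcal X=A\times V\subset\mathbb R^d$ is compact, and $k$ is the covariance kernel of a Gaussian field $Z$ on $\mathcal X$. We take $k$ continuous. This is a standing assumption of [10], which [6] inherits and uses without repeating it (see also section 4.2).

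Let $\mathcal H$ be the RKHS of $k$ [1], and write $k_{\mathbf x}=k(\mathbf x,\cdot)$, so that $f(\mathbf x)=\langle f,k_{\mathbf x}\rangle$ for $f\in\mathcal H$. The *kernel distance*

$$\delta(\mathbf x,\mathbf u)=\|k_{\mathbf x}-k_{\mathbf u}\|=\big(k(\mathbf x,\mathbf x)-2k(\mathbf x,\mathbf u)+k(\mathbf u,\mathbf u)\big)^{1/2}\tag{2.1}$$

is continuous and vanishes on the diagonal. We denote its maximum over $\mathcal X^2$ by $D$.

Suppose that $f$ has been evaluated at $\mathbf x_1,\dots,\mathbf x_n$. By definition (see, e.g., [9]), the kriging weights at $\mathbf x$ minimize

$$\operatorname{Var}\Big(Z_{\mathbf x}-\sum_{i=1}^n\lambda_iZ_{\mathbf x_i}\Big)=\Big\|k_{\mathbf x}-\sum_{i=1}^n\lambda_ik_{\mathbf x_i}\Big\|^2.\tag{2.2}$$

The minimum is the kriging variance $\sigma_n^2(\mathbf x)$, and the predictor is $m_n(\mathbf x)=\sum_i\lambda_if(\mathbf x_i)$. Two models are relevant, and we treat them together:

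- In *simple kriging* with mean zero, the setting of [10], all weights are admissible. (A known constant mean $\mu$ is removed by working with $f-\mu$, which is then the function assumed to lie in $\mathcal H$.)
- In *ordinary kriging*, which gives formulas (2.3) and (2.12) of [6], the admissible weights are those that sum to one.

In both cases $\sigma_n(\mathbf x)$ is nonincreasing in $n$, since a new point can be given weight zero.

### 2.2. The PEI criterion.

Let $M_n=\max_{i\le n}f(\mathbf x_i)$ and $m_n^\star(\alpha)=\max_{w\in V}m_n(\alpha,w)$. At $\mathbf x=(\alpha,v)$, the target and the criterion of [6] are

$$T_n(\mathbf x)=\min\big(m_n^\star(\alpha),M_n\big),\qquad PEI_n(\mathbf x)=\mathbb E\Big[\big(m_n(\mathbf x)-T_n(\mathbf x)+\sigma_n(\mathbf x)N\big)^+\Big],\tag{2.3}$$

where $N$ is a standard Gaussian variable and the only random quantity. All these functions of $\mathbf x$ are continuous, so $PEI_n$ attains its maximum.

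## 3. Density of the PEI sequence.

### 3.1. Earlier work: How density has been proved.

The arguments closest to ours are those of [10] and [6]. Both show that the criterion stays bounded below at a point of an unexplored ball, and we keep this idea. The longer half of each proof shows that the maximum of the criterion has lower limit zero [6, Lemma 3.3]. For EI, this rests on a proposition giving the limits of the kriging mean and variance along a convergent sequence, and on the convergence of $M_n$. For PEI, one further proves that the targets are bounded, extracts a second subsequence, and passes to the limit in the closed form of the criterion. This half is what we replace.

The scheme of [10] was carried over to composite functions in [2]. Chen and Lam [5] turned it into axioms on limits along convergent sequences, which then have to be checked for each criterion. The results of [3] and [11, Proposition 4] concern functions drawn from the prior, not a given element of $\mathcal H$.

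Our tools are not new. The projection view of kriging is classical, and the bound on $\sigma_n$ in Lemma 3.3 below is used in [10]. Bull [4, Lemmas 7 and 8] obtained rates for EI with stationary kernels by combining a covering argument with two-sided bounds on the criterion, expressed through $\sigma_n$ and the true improvement. Vazquez and Petit sharpened these rates for Matérn kernels in 2026, in work that we know through the account in [8]. Our contribution is to bound PEI by the kernel distance alone, so that the progress of $M_n$ plays no role.

### 3.2. A separation argument with fixed mean and covariance.

The following notion is due to [10].

**Definition 3.1.** *The kernel $k$ has the NEB property if, for every sequence $(\mathbf x_n)$ in $\mathcal X$, the points $\mathbf y\in\mathcal X$ at which $\sigma_n(\mathbf y)\to0$ are exactly those in the closure of $\{\mathbf x_n:n\ge1\}$.*

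We only use that $\sigma_n(\mathbf y)\not\to0$ outside the closure. If this holds for simple kriging, it holds for ordinary kriging, whose variance is at least as large.

**Theorem 3.2** ([6, Theorem 3.2]). *Let $\mathcal X=A\times V$ be compact, let $k$ be continuous with the NEB property, and let $f\in\mathcal H$. In either kriging model, every sequence such that*

$$\mathbf x_1\in\mathcal X,\qquad \mathbf x_{n+1}\in\operatorname*{arg\,max}_{\mathbf x\in\mathcal X}PEI_n(\mathbf x)\quad(n\ge1)\tag{3.1}$$

*is dense in $\mathcal X$.*

Ties may be broken in any way. From now on we fix a number $B\ge\|f\|$. The proof needs one elementary lemma on kriging.

**Lemma 3.3.** *For all $\mathbf x,\mathbf u\in\mathcal X$ and $i\le n$,*

$$m_n(\mathbf x_i)=f(\mathbf x_i),\qquad |m_n(\mathbf x)-m_n(\mathbf u)|\le B\,\delta(\mathbf x,\mathbf u),\qquad \sigma_n(\mathbf x)\le\delta(\mathbf x,\mathbf x_i).$$

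*Proof.* The admissible combinations $\sum_j\lambda_jk_{\mathbf x_j}$ form a finite-dimensional affine subspace of $\mathcal H$ containing $k_{\mathbf x_i}$. Let $P_n$ be the orthogonal projection onto it. By (2.2),

$$m_n(\mathbf x)=\langle f,P_nk_{\mathbf x}\rangle,\qquad\sigma_n(\mathbf x)=\|k_{\mathbf x}-P_nk_{\mathbf x}\|.\tag{3.2}$$

The first claim holds because $P_n$ fixes $k_{\mathbf x_i}$. The second follows from the Cauchy–Schwarz inequality, because $P_n$ does not increase distances. The third holds because $P_nk_{\mathbf x}$ is at least as close to $k_{\mathbf x}$ as $k_{\mathbf x_i}$ is. ∎

*Proof of Theorem 3.2.* Let $\mathbf x\in\mathcal X$ and $i\le n$. The target satisfies $\min(m_n(\mathbf x),m_n(\mathbf x_i))\le T_n(\mathbf x)\le\max_{\mathcal X}m_n$, so the lemma gives

$$-BD\le m_n(\mathbf x)-T_n(\mathbf x)\le B\,\delta(\mathbf x,\mathbf x_i).$$

Inserting this in (2.3), and using $\sigma_n(\mathbf x)\le\delta(\mathbf x,\mathbf x_i)$ and $\mathbb E|N|\le1$, we obtain

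$$h(\sigma_n(\mathbf x))\le PEI_n(\mathbf x)\le(B+1)\,\delta(\mathbf x,\mathbf x_i),\tag{3.3}$$

where $h(s)=\mathbb E[(sN-BD)^+]$. Only positive values of $N$ contribute to $h$, and $N$ is unbounded, so $h$ is nondecreasing and positive on $(0,\infty)$.

Suppose that some $\mathbf y\in\mathcal X$ lies outside the closure of the sequence. By the NEB property, the nonincreasing sequence $\sigma_n(\mathbf y)$ stays above some $\varepsilon>0$. Then (3.1) and (3.3) give, for all $i\le n$,

$$0<h(\varepsilon)\le PEI_n(\mathbf y)\le PEI_n(\mathbf x_{n+1})\le(B+1)\,\delta(\mathbf x_{n+1},\mathbf x_i).\tag{3.4}$$

Any two terms of the sequence are thus at kernel distance at least $h(\varepsilon)/(B+1)$. This is impossible, since $\mathcal X$ is compact and $\delta$ tends to zero between consecutive terms of a convergent subsequence. ∎

## 4. Complements: An extension and a counterexample.

### 4.1. Other targets, inexact maximization, and finite budgets.

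The proof used the target only through the bounds

$$\min\big(m_n(\mathbf x),M_n\big)\le T_n(\mathbf x)\le\max_{\mathcal X}m_n\qquad(\mathbf x\in\mathcal X).\tag{4.1}$$

These also hold for the EI target $M_n$ and for the uncapped target $m_n^\star(\alpha)$. The cap at $M_n$, which the proof in [6] requires, is therefore not needed for density.

Counting the separated points also bounds the number of evaluations needed to reach a given accuracy. For $r>0$, let $p(r)$ be the largest number of points of $\mathcal X$ with pairwise kernel distances at least $r$. It is finite, since finitely many sets of $\delta$-diameter less than $r$ cover $\mathcal X$.

**Proposition 4.1.** *Let $\mathcal X$ be compact, $k$ continuous, $f\in\mathcal H$ with $\|f\|\le B$, and $0<\theta\le1$. In either kriging model, define $PEI_n$ from any targets satisfying (4.1). Let $\mathbf x_1,\dots,\mathbf x_{n_0}$ be arbitrary, with $n_0\ge1$, and assume that $PEI_n(\mathbf x_{n+1})\ge\theta\sup_{\mathcal X}PEI_n$ for $n\ge n_0$. Then, for every $\varepsilon>0$,*

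$$\max_{\mathcal X}\sigma_n\le\varepsilon\quad\text{and}\quad\|f^\star-m_n^\star\|_\infty\le B\varepsilon\qquad\text{whenever}\quad n\ge n_0+p\Big(\frac{\theta h(\varepsilon)}{B+1}\Big).$$

*If $k$ also has the NEB property, the sequence is dense in $\mathcal X$.*

*Proof.* Put $r=\theta h(\varepsilon)/(B+1)$, and suppose that $\sigma_n(\mathbf y)>\varepsilon$ for some $\mathbf y$ and some $n\ge n_0$. Then $\sigma_j(\mathbf y)>\varepsilon$ for all $j\le n$. As in (3.4), we get $\delta(\mathbf x_{j+1},\mathbf x_i)\ge r$ for $n_0\le i\le j\le n$. Hence $n-n_0+2\le p(r)$, which proves the bound on $\sigma_n$.

By (3.2), $|f(\mathbf x)-m_n(\mathbf x)|=|\langle f,k_{\mathbf x}-P_nk_{\mathbf x}\rangle|\le B\sigma_n(\mathbf x)$, and taking maxima over $V$ does not increase the uniform error. Finally, $\sigma_n\to0$ everywhere, so the NEB property gives density. ∎

For $f\in\mathcal H$, the estimated profile optimum thus converges uniformly even when the NEB property fails. The pointwise convergence $\sigma_n\to0$ behind this is already implicit in the proofs of [10] and [6]. Density itself can fail in that case, as Yarotsky [12] showed for EI with the Gaussian kernel.

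### 4.2. Continuity of the kernel cannot be omitted.

Let $A$ be a single point, and identify $\mathcal X$ with $V=\{0\}\cup\{1/j:j\ge1\}$. With independent standard Gaussian variables $\xi_0,\xi_1,\dots$, set

$$Z_0=\xi_0,\qquad Z_{1/j}=\xi_0+c_j\xi_j,\qquad c_1=1,\quad c_j=1+1/j\quad(j\ge2).$$

The covariance is bounded and strictly positive definite, but it is not continuous at $(0,0)$.

It has the NEB property in both models. At the isolated point $1/j$, we have $\sigma_n\ge c_j$ until that point is visited, and $\sigma_n=0$ afterwards. If $0$ is in the closure of a sequence, then either $0$ is visited or infinitely many distinct points are, and the average over $q$ of them predicts $Z_0$ with error variance at most $4/q$. If $0$ is not in the closure, the sequence takes finitely many values, and $\sigma_n(0)$ is eventually a positive constant.

Now take $f=0$ and $\mathbf x_1=0$. Then $PEI_n=\sigma_n/\sqrt{2\pi}$, and $\sigma_n(1/j)=c_j$ at each unvisited point. The algorithm visits $0,\frac12,\frac13,\dots$ and never reaches the isolated point $1$, so the sequence is not dense.

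## 5. Conclusions.

The density theorem of [6] follows from inequality (3.3) and compactness. Its two halves have the same source: for $f\in\mathcal H$, all kriging predictors share one Lipschitz constant with respect to the kernel distance. That constant is the RKHS norm of $f$ for a fixed kernel. The argument therefore says nothing about functions outside $\mathcal H$ or about covariance parameters that are re-estimated at each step.
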